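# Norms in which Partial Least Squares Shrinks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The partial least squares (PLS) estimate is never longer than the least squares estimate in the Euclidean norm, although it can be much larger along single eigenvectors of the predictor cross-product matrix. This paper asks in which norms PLS shrinks. For a design with distinct positive eigenvalues and a given number of factors, we find all quadratic norms with this property. We also find the exact worst-case expansion for every weighting of the eigenvector components of the fitted values. The weight functions that give shrinkage for all designs are characterized through their Laplace representation. Among weights that are non-increasing or vanish at infinity, we characterize those for which the norm always grows with the number of factors. A non-increasing weight need not give shrinkage, but the squared norm is then expanded by at most 4/3, and this constant is sharp.

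*Key words:* completely monotone function, conjugate gradients, filter factors, partial least squares, polynomial extrapolation, shrinkage estimators

## 1. Introduction

Ridge regression and principal components regression multiply each eigenvector component of the least squares (LS) estimate by a number between zero and one. They therefore shrink however the components are weighted. For single-response PLS the multipliers, called filter factors, oscillate around one and can be large (Frank & Friedman, 1993; Butler & Denham, 2000; Lingjærde & Christophersen, 2000; Krämer, 2007). Even so, the Euclidean norm of the PLS estimate increases with the number of factors and ends at that of LS (De Jong, 1995; Goutis, 1996). Lingjærde & Christophersen (2000) close their study by noting that this global fact seems hard to obtain from the filter factors. They also suggest that the local expansions may do little harm.

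Later work has treated the two extremes. For a single direction, the range of the filter factor follows from the formulas of Blazère *et al.* (2014) and Foschi (2025). The global result is the growth property of conjugate gradient iterates (Steihaug, 1983; Phatak & de Hoog, 2002), and Fong & Saunders (2012) prove its analogue for the minimum residual method. In the notation of section 2, the known global results concern the weights $g(\lambda)=1$, $\lambda^{-1}$ and $\lambda^{-2}$. To our knowledge, it has not been asked which weightings of the directions make the contractions outweigh the expansions, or how much is lost for the others.

This paper answers both questions. The answers depend on one quantity, the value at zero of the polynomial that interpolates the weight function at $m+1$ eigenvalues, where $m$ is the number of factors. For a design with distinct positive eigenvalues, it gives the exact worst-case expansion and a complete list of the quadratic norms in which PLS shrinks (section 5.2). Shrinkage for all designs forces the weight to be analytic, and we determine the class of such weights (section 5.3). For weights that are non-increasing or vanish at infinity, we determine when the norm always grows with $m$ (section 5.4). For non-increasing weights, we give a sharp universal bound on the expansion (section 5.5).

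## 2. Preliminaries

A design is an $n\times p$ matrix $X$ for which $X^{\mathrm T}X$ has distinct positive eigenvalues $\lambda_1>\cdots>\lambda_p$. Write $X=\sum_i\sigma_iu_iv_i^{\mathrm T}$ for its singular value decomposition, so that $\lambda_i=\sigma_i^2$. The response $y$ is an arbitrary vector in $\mathbb R^n$, and no stochastic model is used. Its Fourier coefficients are $f_i=u_i^{\mathrm T}y$, and $M$ is the number of these that are non-zero. We call $w(\lambda_i)=f_i^2$ the mass at $\lambda_i$, and for a function $\phi$ we put

$$\langle\phi\rangle=\sum_{i=1}^p w(\lambda_i)\phi(\lambda_i).$$

The LS estimate is $\hat b_{\mathrm{LS}}=\sum_i f_iv_i/\sigma_i$. The PLS estimate $\hat b_m$ with $m\geq1$ factors minimizes $\|y-Xb\|_2$ over the span of $(X^{\mathrm T}X)^jX^{\mathrm T}y$, $j=0,\ldots,m-1$ (Helland, 1988). Equivalently,

$$\hat b_m=\sum_{i=1}^p\omega_i^{(m)}\frac{f_i}{\sigma_i}v_i,\qquad \omega_i^{(m)}=1-r_m(\lambda_i),$$

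where the residual polynomial $r_m$ minimizes $\langle r^2\rangle$ among polynomials of degree at most $m$ with $r(0)=1$. Such a polynomial is a minimizer if and only if

$$\langle\lambda^jr\rangle=0,\qquad j=1,\ldots,m. \tag{1}$$

If $m\geq M$, then $r_m$ vanishes wherever the mass is positive, and $\hat b_m=\hat b_{\mathrm{LS}}$. If $m\leq M$, then $r_m$ is unique. For $m<M$ it is an orthogonal polynomial for the masses $\lambda_iw(\lambda_i)$. It then has degree exactly $m$ and $m$ simple positive zeros, the Ritz values (Szegő, 1975, section 3.3).

A weight is any function $g:(0,\infty)\to[0,\infty)$. It defines

$$\|b\|_g^2=\sum_{i=1}^p\lambda_ig(\lambda_i)(v_i^{\mathrm T}b)^2, \tag{2}$$

and we call $\|\cdot\|_g$ a norm even when $g$ has zeros. Thus

$$\|\hat b_{\mathrm{LS}}\|_g^2=\langle g\rangle,\qquad \|\hat b_m\|_g^2=\langle g(1-r_m)^2\rangle. \tag{3}$$

The weight $g=1$ gives the length of the vector of fitted values, and $g=1/\lambda$ gives the Euclidean length of the coefficient vector. An indicator function selects a group of directions. Repeated eigenvalues could be allowed in (3) by adding their masses.

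The expansion factor $C_m(X,g)$ is the least $C\geq1$ such that

$$\|\hat b_m\|_g^2\leq C\|\hat b_{\mathrm{LS}}\|_g^2\quad\text{for all }y.$$

We say that PLS shrinks in the norm (2) when $C_m(X,g)=1$.

## 3. Reduction to $m+1$ eigenvalues

For a finite non-empty set $S$ of positive numbers, define

$$\ell_S(x)=\prod_{z\in S\setminus\{x\}}\frac{z}{z-x}\quad(x\in S),\qquad L_S(g)=\sum_{x\in S}\ell_S(x)g(x). \tag{4}$$

By Lagrange's formula, $L_S(g)$ is the value at zero of the polynomial of degree less than $|S|$ that agrees with $g$ on $S$. We write $\ell$ for $\ell_S$ when the set is clear.

The two lemmas below are essentially known. The case of $m+1$ eigenvalues goes back to Butler & Denham (2000), and Foschi (2025, section 3) uses the cone in lemma 2 to describe the range of the filter factors. We prove them in the form needed here.

**Lemma 1**

*Suppose the mass is positive exactly on a set $S$ of $m+1$ eigenvalues. Put $\rho=(\sum_S\ell^2/w)^{-1}$ and $\pi=\rho\ell^2/w$. Then $\pi$ is a positive probability vector on $S$, and on $S$ we have*

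$$w=\rho\ell^2/\pi,\qquad wr_m=\rho\ell,\qquad wr_m^2=\rho\pi. \tag{5}$$

*Every positive probability vector on $S$ arises from some response, with $\rho=1$.*

*Proof.* Let $r$ be the polynomial of degree at most $m$ that equals $\rho\ell/w$ on $S$. Then $r(0)=L_S(r)=1$, and $\langle\lambda^jr\rangle=\rho L_S(\lambda^j)=0$ for $j=1,\ldots,m$. Hence $r=r_m$, which gives (5). For the last claim, take $w=\ell^2/\pi$.

**Lemma 2**

*Let $m<M$. The mass vector $w$ is a finite sum of non-negative mass vectors, each satisfying (1) with the same polynomial $r=r_m$. For each of these pieces, either $r_m$ vanishes on its support, or its support consists of exactly $m+1$ eigenvalues.*

*Proof.* With $r=r_m$ fixed, the non-negative mass vectors satisfying (1) form a pointed polyhedral cone. Hence $w$ is a finite sum of vectors on extreme rays. As there are $m$ equations, each such vector has at most $m+1$ non-zero entries. If it has at most $m$, then (1) is a Vandermonde system that forces $r_m$ to vanish on its support.

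For fixed $r_m$, both quantities in (3) are linear in the masses. An inequality between them can therefore be checked one piece at a time.

## 4. Extrapolation to zero and its properties

Let $d=|S|$ and $h(\lambda)=g(\lambda)/\lambda$. Comparing (4) with the usual formula for the divided difference $h[S]$ gives

$$L_S(g)=(-1)^{d-1}\Big(\prod_{x\in S}x\Big)h[S]. \tag{6}$$

We need three special cases:

$$L_S(1)=1,\qquad L_S(1/\lambda)=\sum_{x\in S}\frac1x,\qquad L_S(\lambda^j)=(-1)^{d-1}\Big(\prod_{x\in S}x\Big)\chi_{j-d}(S)\quad(j\geq1). \tag{7}$$

Here $\chi_i$ is the complete homogeneous symmetric polynomial of degree $i$, taken to be zero for $i<0$. The second formula holds because the interpolant of $1/\lambda$ is $\{1-\prod_S(1-\lambda/x)\}/\lambda$. The third follows from (6).

We also use Bernstein's theorem in its finite difference form (Widder, 1941, chapter IV). It states that a function $h$ on $(0,\infty)$ is the Laplace transform of a non-negative measure on $[0,\infty)$ if and only if its forward differences satisfy $(-1)^j\Delta_\delta^jh\geq0$ for all $j\geq0$ and $\delta>0$. Such a function is called completely monotone.

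**Lemma 3**

*A weight satisfies $L_S(g)\geq0$ for all $S$ if and only if*

$$g(\lambda)=\lambda\int_{[0,\infty)}e^{-\lambda t}\,d\nu(t) \tag{8}$$

*for a non-negative measure $\nu$. In that case, define the shifted weights*

$$g_s(\lambda)=\lambda\int_{(s,\infty)}e^{-\lambda(t-s)}\,d\nu(t),\qquad s>0. \tag{9}$$

*Then, for every $\lambda>0$,*

$$\inf\{L_S(g):\lambda\in S,\ |S|\geq2\}=\inf_{s>0}g_s(\lambda). \tag{10}$$

*Proof.* If all $L_S(g)$ are non-negative, then (6) for equally spaced points and Bernstein's theorem give (8).

Now assume (8). Then $L_S(g)=\int\phi_S\,d\nu$, where $\phi_S(t)=\sum_S\ell_S(x)xe^{-xt}$. This is the density of a sum of independent exponential variables whose rates are the elements of $S$. Let $\lambda\in S$ and $|S|\geq2$, and let $T$ be the same sum with the variable of rate $\lambda$ left out. For every $t\geq0$,

$$\phi_S(t)=\mathrm E\{\lambda e^{-\lambda(t-T)}1(t>T)\}.$$

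Integration with respect to $\nu$ gives

$$L_S(g)=\mathrm E\,g_T(\lambda). \tag{11}$$

This proves that $L_S(g)\geq0$, and that the left side of (10) is at least the right side.

For the opposite inequality, let $s>0$ not be an atom of $\nu$, so that $t\mapsto g_t(\lambda)$ is continuous at $s$. For large $k$, let $T_k$ have the rates $(k+j/k)/s$, $j=1,\ldots,k$. Its mean tends to $s$ and its variance to zero, so $g_{T_k}(\lambda)\to g_s(\lambda)$ in probability. Moreover,

$$g_t(\lambda)\leq e^{\lambda t}g(\lambda),\qquad \mathrm Ee^{2\lambda T_k}\leq(1-2\lambda s/k)^{-k}.$$

The variables $g_{T_k}(\lambda)$ thus have bounded second moments, and their means converge to $g_s(\lambda)$. By (11), the left side of (10) is at most $g_s(\lambda)$. This extends to all $s>0$, since the atoms are countable and $g_s(\lambda)$ is right-continuous in $s$.

## 5. Shrinkage in weighted norms

### 5.1. An example

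Let the eigenvalues be $11$, $10$ and $2$, let all Fourier coefficients equal one, and take $m=2$. The numbers $\ell$ are $80/36$, $-99/36$ and $55/36$. Lemma 1 gives the filter factors $0.850$, $1.185$ and $0.897$.

Their squares add up to $2.93<3$, so the vector of fitted values is shortened, as it must be. The squares of the last two add up to $2.21>2$. Hence the part of the fit that belongs to the two smallest eigenvalues is lengthened. The weights $1$, $\lambda^{-1}$ and $\lambda^{-2}$ might suggest that every non-increasing weight gives shrinkage, but this is false.

### 5.2. The worst-case expansion for a given design

For a set $S$, put $e(S)=0$ if $2L_S(g)\geq\max_Sg$. Otherwise, put

$$e(S)=\inf_{\gamma>\max_Sg}\ \frac{\gamma-2L_S(g)}{2\sum_{x\in S}|\ell_S(x)|\sqrt{g(x)\{\gamma-g(x)\}}}. \tag{12}$$

**Theorem 1**

*For every design, every weight and $1\leq m<p$,*

$$C_m(X,g)=1+\max_Se(S)^2,$$

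*where $S$ ranges over the sets of $m+1$ eigenvalues. The number $e(S)$ is positive whenever $2L_S(g)<\max_Sg$.*

*Proof.* Responses with $M\leq m$ can be ignored. For $c\geq0$, (3) gives

$$(1+c^2)\|\hat b_{\mathrm{LS}}\|_g^2-\|\hat b_m\|_g^2=\langle g(c^2+2r_m-r_m^2)\rangle.$$

Split the masses as in lemma 2. A piece on which $r_m$ vanishes makes a non-negative contribution. By (5), a piece supported on a set $S$ of $m+1$ eigenvalues contributes $\rho F(\pi)$, where

$$F(\pi)=c^2\sum_S\frac{g\ell^2}{\pi}+2L_S(g)-\sum_Sg\pi.$$

Call $c$ admissible for $S$ if $F(\pi)\geq0$ for all positive probability vectors $\pi$ on $S$. Every pair $(S,\pi)$ occurs by lemma 1. Hence $C_m(X,g)\leq1+c^2$ if and only if $c$ is admissible for every $S$.

If $2L_S(g)\geq\max_Sg$, every $c\geq0$ is admissible. Suppose instead that $2L_S(g)<\max_Sg$. Then $g$ does not vanish identically on $S$. Concentrating $\pi$ at a point where $g$ is largest shows that $c=0$ is not admissible.

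Let $c>0$, and let $D(\gamma)$ be the denominator in (12). For $\gamma>\max_Sg$, the inequality between arithmetic and geometric means gives

$$F(\pi)=2L_S(g)-\gamma+\sum_S\Big\{\frac{c^2g\ell^2}{\pi}+(\gamma-g)\pi\Big\}\geq2L_S(g)-\gamma+cD(\gamma). \tag{13}$$

Put $\pi_\gamma=c|\ell|\sqrt{g/(\gamma-g)}$. As $\gamma$ runs from $\max_Sg$ to infinity, the sum of the entries of $\pi_\gamma$ falls continuously from infinity to zero. It therefore equals one for some $\gamma$. For this $\gamma$, equality in (13) is approached as $\pi\to\pi_\gamma$; note that $\pi_\gamma$ vanishes only where $g$ does. Consequently,

$$\inf_\pi F(\pi)=\max_{\gamma>\max_Sg}\{2L_S(g)-\gamma+cD(\gamma)\}.$$

Thus a positive $c$ is admissible exactly when $c\geq\{\gamma-2L_S(g)\}/D(\gamma)$ for some $\gamma$. The admissible values form a closed set that excludes zero. This set must be $[e(S),\infty)$, with $e(S)>0$.

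For a group of directions, the minimization in (12) is explicit.

**Corollary 1**

*Let $g$ be the indicator of a non-empty set $I$ of eigenvalues, and let $1\leq m<p$. Put $A_S=\sum_{S\cap I}\ell_S$ and $B_S=\sum_{S\cap I}|\ell_S|$. Then*

$$C_m(X,g)=1+\max_S\frac{(1-2A_S)_+}{B_S^2}, \tag{14}$$

*where $S$ ranges over the sets of $m+1$ eigenvalues that meet $I$.*

*Proof.* If $2A_S<1$, put $z=\sqrt{\gamma-1}$. The ratio in (12) becomes $(z^2+1-2A_S)/(2B_Sz)$, and its minimum is $\sqrt{1-2A_S}/B_S$.

When $I=\{\lambda_i\}$, formula (14) is the larger of one and $\max_S\{1-1/\ell_S(\lambda_i)\}^2$. This recovers the extreme filter factors of Blazère *et al.* (2014) and Foschi (2025). When $I$ is the whole spectrum, $A_S=1$ and there is no expansion. For the design in section 5.1, with $m=2$, the formula gives $1.860$ for the middle direction alone and $1.188$ for the last two together.

The next result shows that no other quadratic norms need to be considered.

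**Theorem 2**

*Fix a design and $1\leq m<p$, and let $W$ be symmetric and positive semidefinite. Then $\hat b_m^{\mathrm T}W\hat b_m\leq\hat b_{\mathrm{LS}}^{\mathrm T}W\hat b_{\mathrm{LS}}$ for all $y$ if and only if $W=\sum_i\lambda_ig(\lambda_i)v_iv_i^{\mathrm T}$ for a weight $g$ that satisfies*

$$L_S(g)\geq\tfrac12\max_Sg \tag{15}$$

*for every set $S$ of $m+1$ eigenvalues.*

*Proof.* By theorem 1, it suffices to show that the inequality forces $v_i^{\mathrm T}Wv_j=0$ for $i\neq j$. Choose a set $S$ of $m+1$ eigenvalues containing $\lambda_i$ and $\lambda_j$. Let $f_j=\epsilon$, fix non-zero Fourier coefficients at the other points of $S$, and set the remaining ones to zero.

As $\epsilon\to0$, lemma 1 gives $r_m(\lambda_j)=1/\ell(\lambda_j)+O(\epsilon^2)$, while $r_m=O(\epsilon^2)$ on the rest of $S$. If $b^0$ denotes the LS estimate at $\epsilon=0$, it follows that

$$\hat b_{\mathrm{LS}}^{\mathrm T}W\hat b_{\mathrm{LS}}-\hat b_m^{\mathrm T}W\hat b_m=\frac{2\epsilon}{\sigma_j\ell(\lambda_j)}v_j^{\mathrm T}Wb^0+O(\epsilon^2).$$

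Since $\epsilon$ can have either sign, $v_j^{\mathrm T}Wb^0=0$. Varying $f_i$ gives $v_j^{\mathrm T}Wv_i=0$.

For the Euclidean norm, (7) turns condition (15) into

$$\sum_{x\in S}\frac1x\geq\frac12\max_{x\in S}\frac1x,$$

which plainly holds. This derives the shrinkage theorem of De Jong and Goutis from the filter factors.

### 5.3. Which weights give shrinkage for every design?

No regularity of $g$ is assumed in the following theorem.

**Theorem 3**

*A weight satisfies $C_m(X,g)=1$ for all designs and all $m$ if and only if it has the form (8) and its shifts (9) satisfy*

$$g_s(\lambda)\geq\tfrac12g(\lambda)\qquad\text{for all }s>0,\ \lambda>0. \tag{16}$$

*Proof.* Every finite set of positive numbers is the spectrum of a design. By theorem 1, the property therefore holds if and only if $L_S(g)\geq g(\lambda)/2$ whenever $\lambda\in S$ and $|S|\geq2$. Such a weight has $L_S(g)\geq0$ for all $S$, and lemma 3 gives the equivalence with (8) and (16).

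**Corollary 2**

*(a) A weight that gives shrinkage for all designs and all $m$ is real analytic, and is either strictly positive or identically zero.*

*(b) Every completely monotone weight gives shrinkage for all designs and all $m$.*

*(c) The quadratic form $b^{\mathrm T}(X^{\mathrm T}X)^ab$ has this property if and only if $a\leq1$. For $a>1$, the expansion factor is unbounded over designs, even with $p=2$ and $m=1$.*

*Proof.* Part (a) follows from (8). If $g(\lambda)=\int e^{-\lambda t}d\kappa(t)$, then (8) holds with the non-decreasing density $d\nu/dt=\kappa([0,t])$. Hence $g_s\geq g$, which proves (b).

In (c) the weight is $\lambda^{a-1}$, which is completely monotone for $a\leq1$. For $a>1$, take eigenvalues $N$ and $1$ with masses $N^{-2}$ and $1$. The Ritz value is $\langle\lambda^2\rangle/\langle\lambda\rangle\leq2$, so $\omega_1^{(1)}\geq N/2$. The expansion factor is then at least $N^{a-1}/\{4(1+N^{a-3})\}$, which tends to infinity with $N$.

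Part (b) is related to the positivity of exponentials of tridiagonal matrices (Karlin & McGregor, 1957), which Druskin (2008) and Frommer (2009) used to prove monotonicity results for Lanczos approximations to matrix functions. The class in theorem 3 is, however, larger than the completely monotone class. If $\nu$ has any density with values in $[1,2]$, then $g\leq2$ and $g_s\geq1$, so (16) holds. For example, the density $1+e^{-t}$ shows that PLS always shrinks for the increasing weight $1+\lambda/(1+\lambda)$.

### 5.4. Does the norm grow with the number of factors?

De Jong's theorem also compares successive PLS estimates. Since the sequence ends at LS, growth with $m$ implies shrinkage. The next theorem shows what more is required.

**Theorem 4**

*Suppose the weight $g$ is non-increasing, or tends to zero at infinity, and let $g_\infty$ be its limit at infinity. The following are equivalent.*

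*(a) $\|\hat b_m\|_g\leq\|\hat b_{m+1}\|_g$ for all designs, all responses and all $m$.*

*(b) $L_S(g)\geq\max_Sg-g_\infty/2$ for every finite set $S$ of at least two positive numbers.*

*(c) The weight has the form (8), and $g_s(\lambda)\geq g(\lambda)-g_\infty/2$ for all finite $s>0$ and all $\lambda>0$.*

*Proof.* See Appendix A.

A completely monotone weight is non-increasing and has $g_s\geq g$, so it satisfies (c). In particular, $\hat b_m^{\mathrm T}(X^{\mathrm T}X)^a\hat b_m$ is non-decreasing in $m$ for every real $a\leq1$.

For weights that vanish at infinity, the conditions for shrinkage and for growth are $g_s\geq g/2$ and $g_s\geq g$, respectively. The two classes differ. Consider

$$g(\lambda)=4e^{-\lambda}-3e^{-2\lambda}, \tag{17}$$

whose maximum is $4/3$. The density of $\nu$ is $0$ on $[0,1)$, $4$ on $[1,2)$ and $1$ on $[2,\infty)$. We have $g_s\geq g$ for $s\leq1$ and $g_s\geq1$ for $s\geq1$, so PLS always shrinks. On the other hand $g_2=1<4/3$, so for some data an additional factor makes the estimate shorter in this norm.

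### 5.5. Bounds for non-increasing weights

Under collinearity, the directions of most concern are those with the smallest eigenvalues. By corollary 2(a), a weight that cuts off the spectrum cannot give shrinkage for all designs. The expansion is nevertheless small.

**Theorem 5**

*If $g$ is non-increasing, then for every design, every response and every $m$,*

$$\|\hat b_m\|_g^2\leq\tfrac43\|\hat b_{\mathrm{LS}}\|_g^2.$$

*For $m=1$ the constant can be replaced by one. For each $m\geq2$ it is the best constant valid for all designs, already when $g$ is the indicator of $(0,1]$.*

*Proof.* We may assume $m<M$. Write $r=r_m$, and let $\theta$ be its smallest zero. We begin with an inequality of Nemirovskii (1986), which is also used by Hucker *et al.* (2025).

Put $\tilde r=r/(1-\lambda/\theta)$. The polynomial $\tilde r-r$ has degree at most $m$ and vanishes at zero, so $\langle r(\tilde r-r)\rangle=0$ by (1). For $0<\lambda<\theta$ we have $0<r\leq\tilde r\leq1$, and for $\lambda\geq\theta$ we have $r\tilde r\leq0$. Hence

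$$\sum_{\lambda_i\geq\theta}wr^2\leq\sum_{\lambda_i<\theta}wr(1-r),$$

with all functions evaluated at $\lambda_i$. All terms are non-negative. Since $g\leq g(\theta)$ on the left and $g\geq g(\theta)$ on the right,

$$\sum_{\lambda_i\geq\theta}gwr^2\leq\sum_{\lambda_i<\theta}gwr(1-r). \tag{18}$$

For every real $r$,

$$(1-r)^2\leq\tfrac43+4r^2,\qquad(1-r)^2\leq\tfrac43-4r(1-r),$$

the differences being $3(r+1/3)^2$ and $3(r-1/3)^2$. Use the first bound for $\lambda_i\geq\theta$ and the second for $\lambda_i<\theta$. Multiplying by $gw$, summing and applying (18) gives $\langle g(1-r)^2\rangle\leq\frac43\langle g\rangle$.

For $x<z$ we have

$$L_{\{x,z\}}(g)=g(x)+\frac{x}{z-x}\{g(x)-g(z)\}. \tag{19}$$

Thus a non-increasing weight satisfies (15) when $m=1$.

For $m\geq2$, let the spectrum $S$ consist of $2\delta$, $1$, $1+\delta$ and the $m-2$ numbers $j/\delta$, $j=1,\ldots,m-2$. Take $I=\{2\delta,1\}$. As $\delta\to0$, we have $\ell_S(2\delta)\to1$ and $\ell_S(1)\to-2$. Hence $A_S\to-1$ and $B_S\to3$, and (14) tends to $4/3$.

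In this extreme example the cut falls between two nearly equal eigenvalues. A sufficiently wide gap at the cut restores exact shrinkage.

**Theorem 6**

*Let $2\leq k\leq p$, and suppose that*

$$\xi=\lambda_k\sum_{j<k}\lambda_j^{-1}\leq\sqrt2-1.$$

*Then, for all responses and all $m$,*

$$\sum_{i\geq k}(\omega_i^{(m)})^2f_i^2\leq\sum_{i\geq k}f_i^2,\qquad\sum_{i\geq k}(v_i^{\mathrm T}\hat b_m)^2\leq\sum_{i\geq k}(v_i^{\mathrm T}\hat b_{\mathrm{LS}})^2. \tag{20}$$

*For the first inequality, $\sqrt2-1$ cannot be replaced by a larger constant.*

*Proof.* Let $I=\{\lambda_k,\ldots,\lambda_p\}$. We verify (15) for the weights $1_I$ and $1_I/\lambda$. Only sets $S$ that meet $I$ matter. Put $S'=S\cap I$, $d=|S'|$ and

$$H(\lambda)=\prod_{z\in S\setminus I}(1-\lambda/z)^{-1}=\sum_{j\geq0}a_j\lambda^j.$$

With $\beta=\sum_{S\setminus I}1/z$, we have $a_0=1$, $a_1=\beta$ and $0\leq a_j\leq\beta^j$. On $S'$ we have $\beta x\leq\xi$ and $\ell_S=\ell_{S'}H$. By (7), each non-zero $L_{S'}(\lambda^j)$ with $j\geq1$ has the sign $(-1)^{d-1}$, and

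$$\sum_{j\geq1}\beta^j|L_{S'}(\lambda^j)|=\prod_{x\in S'}\frac{\beta x}{1-\beta x}\leq\Big(\frac{\xi}{1-\xi}\Big)^d\leq2^{-d/2}.$$

Therefore $L_S(1_I)=L_{S'}(H)$ is at least $1$ when $d$ is odd, and at least $1/2$ when $d$ is even. In the same way,

$$L_S(1_I/\lambda)=L_{S'}(H/\lambda)\geq\sum_{x\in S'}\frac1x+\beta-2^{-d/2}\beta\geq\max_{x\in S'}\frac1x.$$

Theorem 2 now gives (20).

For sharpness, let $\sqrt2-1<\xi<1$. Take $m=k=2$ and the spectrum $S=\{1/\xi,1,1-\delta\}$. As $\delta\to0$,

$$L_S(1_I)=1-\ell_S(1/\xi)\to1-\frac{\xi^2}{(1-\xi)^2}<\frac12,$$

so (15) fails for small $\delta$.

## 6. Final remarks

Table 1 summarizes the behaviour of some typical weights. The balance between contraction and expansion in PLS extends well beyond the Euclidean norm, but it holds for all designs only if the weight is analytic. Approximate shrinkage requires much less, since a non-increasing weight is enough.

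Table 1. *Behaviour of PLS in the norm (2), over all designs, responses and numbers of factors*

| Weight $g$ | Supremum of $C_m(X,g)$ | Norm always grows with $m$ |
|---|---|---|
| Completely monotone, e.g. $\lambda^{a-1}$ with $a\leq1$ | $1$ | Yes |
| The weight (17) | $1$ | No |
| Indicator of $(0,1]$ | $4/3$ | No |
| $\lambda^{a-1}$ with $a>1$ | $\infty$ | No |

Theorem 5 gives a precise form to the suggestion of Lingjærde & Christophersen (2000) that the expansions may do little harm. Take $g=1/\lambda$ up to a cut-off and $g=0$ beyond it. The projection of the PLS estimate onto any number of the last eigenvectors is then at most $2/\sqrt3\approx1.155$ times as long as that of LS. The last line of the table shows that no such bound exists when the large eigenvalues receive extra weight through a positive power. These statements concern the size of the estimate and do not by themselves compare risks.

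PLS coincides with the conjugate gradient method for the normal equations, started at zero. In exact arithmetic, the results therefore also apply to conjugate gradient iterates for a positive definite matrix $A$ with distinct eigenvalues, measured by $x^{\mathrm T}Ag(A)x$.

One case is not settled. Theorem 3 covers all weights, but theorem 4 does not characterize growth with $m$ for weights that are neither non-increasing nor vanishing at infinity.

## References

Blazère, M., Gamboa, F. & Loubes, J.-M. (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

Butler, N. A. & Denham, M. C. (2000). The peculiar shrinkage properties of partial least squares regression. *J. Roy. Statist. Soc. Ser. B* **62**, 585–593.

De Jong, S. (1995). PLS shrinks. *J. Chemometrics* **9**, 323–326.

Druskin, V. (2008). On monotonicity of the Lanczos approximation to the matrix exponential. *Linear Algebra Appl.* **429**, 1679–1683.

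Fong, D. C.-L. & Saunders, M. (2012). CG versus MINRES: an empirical comparison. *SQU J. Sci.* **17**, 44–62.

Foschi, P. (2025). The geometry of PLS shrinkages. arXiv:2510.14430.

Frank, I. E. & Friedman, J. H. (1993). A statistical view of some chemometrics regression tools (with discussion). *Technometrics* **35**, 109–148.

Frommer, A. (2009). Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices. *Electron. Trans. Numer. Anal.* **35**, 118–128.

Goutis, C. (1996). Partial least squares algorithm yields shrinkage estimators. *Ann. Statist.* **24**, 816–824.

Helland, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17**, 581–607.

Hucker, L., Reiß, M. & Stark, T. (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

Karlin, S. & McGregor, J. L. (1957). The differential equations of birth-and-death processes, and the Stieltjes moment problem. *Trans. Amer. Math. Soc.* **85**, 489–546.

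Krämer, N. (2007). An overview on the shrinkage properties of partial least squares regression. *Comput. Statist.* **22**, 249–273.

Lingjærde, O. C. & Christophersen, N. (2000). Shrinkage structure of partial least squares. *Scand. J. Statist.* **27**, 459–473.

Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* **26**(2), 7–16.

Phatak, A. & de Hoog, F. (2002). Exploiting the connection between PLS, Lanczos methods and conjugate gradients: alternative proofs of some properties of PLS. *J. Chemometrics* **16**, 361–367.

Steihaug, T. (1983). The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.* **20**, 626–637.

Szegő, G. (1975). *Orthogonal polynomials*, 4th edn. American Mathematical Society, Providence, RI.

Widder, D. V. (1941). *The Laplace transform*. Princeton University Press, Princeton, NJ.

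## Appendix A

### Proof of theorem 4

*Proof.* Under either assumption on $g$, the function $g-g_\infty/2$ is non-negative. The equivalence of (b) and (c) therefore follows from lemma 3.

To compare (a) and (b), we first compute the effect of one additional factor. Only $1\leq m<M$ needs to be considered. Let $q$ be the residual polynomial of degree $m$ for the masses $\lambda_iw(\lambda_i)$. It has $m$ simple positive zeros and satisfies

$$q(0)=1,\qquad\langle\lambda q\phi\rangle=\phi(0)\langle\lambda q\rangle\quad\text{for polynomials }\phi\text{ of degree at most }m. \tag{21}$$

In particular, $\tau=\langle\lambda q\rangle=\langle\lambda q^2\rangle$ is positive. With $\alpha=\tau/\langle\lambda^2q^2\rangle$, we have the conjugate gradient recursion

$$r_{m+1}=r_m-\alpha\lambda q. \tag{22}$$

Indeed, by (1) and (21), the right side is orthogonal to $\lambda,\ldots,\lambda^m$ and to the polynomial $\lambda q$ of degree $m+1$. It also equals one at zero. From (3) and (22),

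$$\frac{\|\hat b_{m+1}\|_g^2-\|\hat b_m\|_g^2}{\alpha}=2\langle g\lambda q(1-r_m)\rangle+\tau\frac{\langle g\lambda^2q^2\rangle}{\langle\lambda^2q^2\rangle}. \tag{23}$$

*(b) implies (a).* If $g_\infty=0$, then (b) and (19) show that $g$ is non-increasing. Thus $g$ is non-increasing under either assumption, and the last term of (23) is at least $\tau g_\infty$. It remains to prove

$$\langle g\lambda q(1-q)\rangle\geq-\tfrac12\tau g_\infty,\qquad\langle g\lambda q(q-r_m)\rangle\geq0, \tag{24}$$

since the two brackets add up to the first bracket in (23).

Apply lemma 2 to the masses $\lambda_iw(\lambda_i)$ and their residual polynomial $q$. Pieces on which $q$ vanishes contribute nothing to the first bracket in (24). By (5) and (b), every other piece contributes

$$\rho\Big\{L_S(g)-\sum_Sg\pi\Big\}\geq-\tfrac12\rho g_\infty.$$

The numbers $\rho$ add up to $\langle\lambda q^2\rangle=\tau$, which proves the first inequality.

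For the second, let $\eta_1,\ldots,\eta_m$ be the zeros of $q$, and put $q_j=q/(\eta_j-\lambda)$. These polynomials form a basis for the polynomials of degree less than $m$, so we can write

$$q-r_m=\lambda\sum_{j=1}^mc_jq_j.$$

For $j\neq k$, the product $q_jq_k$ is $q$ times a polynomial of degree $m-2$. Hence $\langle\lambda^2q_jq_k\rangle=0$ by (21). Using (1) and (21) again,

$$c_j\langle\lambda^2q_j^2\rangle=\langle\lambda q_j(q-r_m)\rangle=q_j(0)\tau=\tau/\eta_j.$$

Thus every $c_j$ is positive.

We finish with the sign argument used in Markov's theorem on zeros of orthogonal polynomials (Szegő, 1975, section 6.12). Since $\langle\lambda^2qq_j\rangle=0$ by (21),

$$\langle g\lambda q(q-r_m)\rangle=\sum_{j=1}^mc_j\big\langle\{g-g(\eta_j)\}(\eta_j-\lambda)\lambda^2q_j^2\big\rangle.$$

Each term is non-negative because $g$ is non-increasing. This proves (24), and hence (a).

*(a) implies (b).* Fix a set $S$ of $m+1\geq2$ positive numbers and a positive probability vector $\pi$ on $S$. Give $S$ the masses $\ell^2/\pi$. Denote the corresponding bracket by $\langle\cdot\rangle_0$, and the corresponding $r_m$, $q$ and $\alpha$ by $r^0$, $q^0$ and $\alpha_0$.

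Now add an eigenvalue $N$ with mass $N^{-2m-3/2}$, and let $N\to\infty$. The moments $\langle\lambda^j\rangle$ tend to $\langle\lambda^j\rangle_0$ for $j\leq2m+1$. The linear systems defining $r_m$ and $q$ involve only these moments and are non-singular in the limit. Hence the coefficients of $r_m$ and $q$ tend to those of $r^0$ and $q^0$, and $\tau\to\langle\lambda q^0\rangle_0$.

The new eigenvalue contributes $O(N^{-1/2})$ to the first bracket in (23). Since $q^0$ has degree exactly $m$, its contribution to $\langle\lambda^2q^2\rangle$ is of exact order $N^{1/2}$, while the contribution of $S$ stays bounded. The ratio of brackets in (23) therefore tends to $g_\infty$. By (a),

$$2\langle g\lambda q^0(1-r^0)\rangle_0+g_\infty\langle\lambda q^0\rangle_0\geq0.$$

The limiting masses have $M=m+1$, so their residual polynomial of degree $m+1$ vanishes on $S$. By (22), $\alpha_0\lambda q^0=r^0$ on $S$. Multiplying the last inequality by $\alpha_0$ and using (5) with $\rho=1$ gives

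$$2\Big\{L_S(g)-\sum_Sg\pi\Big\}+g_\infty\geq0.$$

Letting $\pi$ concentrate at a point of $S$ where $g$ is largest proves (b).
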